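# Sharp Lower Bounds for the Primal-dual Accelerated Mirror-Descent Method on Bilinear Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time primal-dual accelerated mirror-descent method of Li, Zeng and Pavel has duality gap at most $r^2D_0/t^2$, where $r\ge2$ is its damping parameter and $D_0$ is the initial Bregman distance to the saddle point. We show that neither the order nor the constant can be improved, even asymptotically on a fixed instance. For every $r\ge2$ and $\epsilon\in(0,1)$, we construct a strongly convex-concave quadratic problem in five variables, a smooth nearly Euclidean generating function and an initial state for which the gap reaches $(1-\epsilon)r^2D_0/t^2$ at arbitrarily large times. For $r>2$ and unconstrained problems satisfying the assumptions of the method, we classify the coupling matrices. The gap is always $o(1/t^2)$ if the matrix is invertible or has rank at most one, and the bound is sharp for every other matrix. The lower bound also holds for the entropy on simplices, with costs that are convex but not strictly convex.

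## I. INTRODUCTION

Bilinear saddle-point problems (BSPPs) couple a convex minimization and a concave maximization through a matrix. They include zero-sum games and Lagrangians of affinely constrained programs, and they are often solved by first-order primal-dual dynamics. For accelerated dynamics, a Lyapunov function typically bounds the error by a multiple of $1/t^2$. Such a bound leaves open whether any single trajectory is really that slow.

In Euclidean geometry, the bound has repeatedly turned out to be pessimistic. The Nesterov dynamics with damping $\alpha/t$ has rate $\mathcal O(1/t^2)$ for $\alpha\ge3$ [2]. This was improved to $o(1/t^2)$ for $\alpha>3$ in [3], with a discrete counterpart in [4]. The examples in [5], [6] limit how much can be added to these little-$o$ statements, but they necessarily obey them. Primal-dual Nesterov dynamics [7] have an additional extrapolation coefficient $\theta t$. For $\alpha>3$ and $1/(\alpha-1)<\theta<1/2$, the rate $o(1/t^2)$ was recently proved in [8] for affine constraints and in [9] for BSPPs. The oracle lower bounds in [10] address a different question, since they count iterations and let the instance depend on the horizon.

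Mirror descent replaces the squared norm by a general generating function. It was accelerated in continuous time in [11], and a primal-dual version for constrained optimization was given in [12]. Li, Zeng and Pavel [1] proposed a primal-dual accelerated mirror-descent method for BSPPs and proved the bound $r^2D_0/t^2$ for $r\ge2$. Its unconstrained Euclidean case is the endpoint $\alpha=r+1$, $\theta=1/(\alpha-1)$ of the above family. It is therefore natural to expect the rate $o(1/t^2)$ for $r>2$, at least for strongly convex costs.

We show that this expectation is false. Mirror descent on a bilinear game is a Hamiltonian system [13], and it can be chaotic [14]. In the method of [1], this system runs much faster than the variables in the kernel of the coupling. It can store almost all of the Lyapunov function, lend it briefly to a kernel variable, and take it back with a summable loss.

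The idea of steering slow variables through a horseshoe of a fast system is due to Gelfreich and Turaev [15] and to Brännström and Gelfreich [16]. Our horseshoe is of the linked twist type [17]. We give a direct proof, because we need a convex Hamiltonian and control of a dissipative system for infinite time. The paper makes three contributions.

a) For every $r\ge2$ and $\epsilon\in(0,1)$, we construct a strongly convex-concave quadratic instance on which suitable trajectories reach $1-\epsilon$ times the bound of [1] infinitely often. A separated sequence of times $t_n$ can be realized in this way, up to bounded delays and finitely many exceptions, if and only if $\sum_n1/t_n<\infty$.

b) For $r>2$ and unconstrained problems under the assumptions of [1], we prove that the rate $o(1/t^2)$ is guaranteed exactly when the coupling matrix is invertible or has rank at most one. With quadratic generating functions, it holds for every matrix. The lower bound thus needs both the coupling and the mirror geometry.

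c) We extend the lower bound to the entropy on simplices, with convex quadratic costs, and to the two-network algorithm of [1].

Section II fixes notation, and Section III describes the method and the instance. Section IV proves the two main theorems. Section V treats simplices and networks, and Section VI concludes.

## II. PRELIMINARY BACKGROUND

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbf 1$ for the all-ones vector, and $i$ for the imaginary unit. We set $\operatorname{sgn}0=1$. The conjugate of a convex function $\psi$ is $\psi^*$, and its Bregman divergence is $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$.

If $\psi$ is strongly convex with a Lipschitz gradient on $\mathbb R^p$, then so is $\psi^*$. If $R$ is convex with an $\ell$-Lipschitz gradient and $\min R=R(0)=0$, then
$$\|\nabla R(z)\|^2\le2\ell R(z),\qquad R(z)\le\langle\nabla R(z),z\rangle .$$

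For $a\ge1$, define the averaging operator
$$(\mathcal Mf)(s)=as^{-a}\int_0^s\varsigma^{a-1}f(\varsigma)\,d\varsigma,\qquad(\mathcal Mf)(0)=f(0).$$
It does not increase the supremum norm on any interval $[0,S]$, and $\mathcal M(s^{-3/4})\le4s^{-3/4}$.

We also use Brunn's theorem, a consequence of the Brunn–Minkowski inequality [18]. For parallel two-dimensional sections of a convex set, the square root of the area is concave on the set of parameters where the section is nonempty.

## III. PROBLEM SETUP AND CONSTRUCTION

This section recalls the method of [1] and then builds the instance.

### A. Problem Formulation

Let $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ be closed and convex, and consider
$$\min_{x\in X}\max_{y\in Y}\ L(x,y)=F(x)+x^{\rm T}Hy-G(y).\tag{1}$$
Given generating functions $\psi,\phi$ with domains $X,Y$, put $\bar x=\nabla\psi^*(u)$ and $\bar y=\nabla\phi^*(v)$. The method of [1] is
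$$\begin{aligned}\dot x&=\tfrac rt(\bar x-x),&\dot u&=\tfrac tr\big[-\nabla F(x)-H\bar y+\nabla\psi(\bar x)-u\big],\\ \dot y&=\tfrac rt(\bar y-y),&\dot v&=\tfrac tr\big[-\nabla G(y)+H^{\rm T}\bar x+\nabla\phi(\bar y)-v\big].\end{aligned}\tag{2}$$
It starts at $t=0$ from $(x_0,y_0)$, with $u(0)=\nabla\psi(x_0)$ and $v(0)=\nabla\phi(y_0)$. For a saddle point $(x^\star,y^\star)$, define
$$\Gamma(t)=L(x(t),y^\star)-L(x^\star,y(t)),\qquad D_0=D_\psi(x^\star,x_0)+D_\phi(y^\star,y_0).$$
As in [1], we call $\Gamma$ the duality gap. For $r\ge2$, the proof of [1, Th. 2] gives
$$\Gamma(t)\le r^2D_0/t^2.\tag{3}$$

Unless stated otherwise, we work under the unconstrained case of the assumptions of [1].

**Assumption 1.** We have $X=\mathbb R^p$ and $Y=\mathbb R^q$, and (1) has a saddle point. The costs $F,G$ are strictly convex, the functions $\psi,\phi$ are strongly convex, and all four have Lipschitz gradients.

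The terms $\nabla\psi(\bar x)-u$ and $\nabla\phi(\bar y)-v$ then vanish. Let $z$ and $w$ be the deviations of $(x,y)$ and $(u,v)$ from their equilibrium values. Define
$$R(z)=L(x,y^\star)-L(x^\star,y),\qquad\Pi(w)=D_{\psi^*}(u,u^\star)+D_{\phi^*}(v,v^\star),\qquad J=\begin{bmatrix}0&H\\-H^{\rm T}&0\end{bmatrix}.$$
Put $s=t^2/(2r)$ and $a=r/2$, and let a prime denote $d/ds$. Then (2) becomes
$$z'=\frac as(\bar z-z),\qquad w'=-f-J\bar z,\qquad\text{where }\ \bar z=\nabla\Pi(w),\ \ f=\nabla R(z),\tag{4}$$
with $z(0)=\bar z(0)$. The scaled gap and the Lyapunov function of [1] are
$$e=\frac saR(z)=\frac{t^2\Gamma}{r^2},\qquad V=e+\Pi(w),$$
and $V(0)=D_0$. The superscripts $\parallel$ and $\perp$ denote the orthogonal projections onto $\ker J$ and $\operatorname{ran}J$.

**Lemma 1.** Let $r\ge2$. Suppose $R$ and $\Pi$ are convex, have Lipschitz gradients, and vanish at $0$ together with their gradients. Then (4) has a unique solution for each $w(0)$. It satisfies $z=\mathcal M\bar z$ and
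$$V'=R(z)/a-\langle f,z\rangle\le-(1-1/a)\langle f,z\rangle\le0,\tag{5}$$
$$\|Jz\|\le\frac{2a}s\sup\|w\|+\mathcal M\|f^\perp\|.\tag{6}$$

*Proof:* The first equation of (4) reads $(s^az)'=as^{a-1}\bar z$, that is, $z=\mathcal M\bar z$. The second is then a Volterra equation for $w$ with a Lipschitz right-hand side, and Picard iteration applies. Differentiating $V$ and using $\langle\bar z,J\bar z\rangle=0$ gives (5). For (6), apply $\mathcal M$ to $J\bar z=-(w^\perp)'-f^\perp$ and integrate the first term by parts. $\square$

### B. Worst-Case Instance Design

Fix $r\ge2$ and $\epsilon\in(0,1)$, and put $\beta=\epsilon/9$. The instance has three large parameters $\kappa,M,\omega$ and three small parameters $\eta,\delta,\mu$, chosen in this order. The number $\omega$ is an even integer. Take $p=3$, $q=2$ and
$$F(x)=\frac\mu2\|x\|^2,\qquad G(y)=\frac\mu2\|y\|^2,\qquad H=H_0:=\begin{bmatrix}1&0\\0&\omega\\0&0\end{bmatrix}.\tag{7}$$
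Thus $f=\mu z$, and $\ker J$ is the third coordinate axis.

With $\sigma=\tanh(u_1/\eta)$, define
$$g=(\xi-\sigma)^2-2\sigma^2,\qquad U(u_1,\xi,u_3)=-\sigma\xi+\frac{2\kappa}{3\omega}(\xi-\sigma)^4+\delta u_3g.$$
Fix $\chi_0\in C_c^\infty(\mathbb R^3)$ equal to $1$ on the unit ball, and let $\chi=\chi_0(\cdot/M)$ with $M\ge5$. The conjugate of our generating function is
$$\Psi_0(u)=\tfrac12\|u\|^2+\delta^2(\chi U)(u_1,u_2/\delta,u_3).\tag{8}$$

The pair $(u_1,v_1)$ rotates with amplitude $A=\sqrt{u_1^2+v_1^2}$ and stores energy. It drives the small chaotic oscillator $(u_2,v_2)$, which acts on the slow oscillator $(u_3,x_3)$ through $g$.

For Section V, we allow small perturbations of $\Pi_0(w)=\Psi_0(u)+\frac12\|v\|^2$. Call a smooth function $\Pi$ *admissible* if it satisfies the hypotheses of Lemma 1 and is within $\mu$ of $\Pi_0$ in the $C^2$ norm on $\{\|w\|\le3\}$. Put $\gamma=\delta^3$, and define the force $h$ by
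$$\partial_{u_3}\Pi(w)=u_3+\gamma h.$$

We use the initial states
$$u(0)=(0,\delta\xi_0,0),\qquad v(0)=(-1,0),\qquad|\xi_0|\le4.\tag{9}$$
For small $\delta$ and $\mu$, we have $V(0)<1$, while $\Pi>1$ on the sphere $\|w\|=2$. Hence Lemma 1 gives, for all $s$,
$$\|w\|\le2,\qquad\|\bar z\|\le3,\qquad\|z\|\le3.\tag{10}$$

## IV. MAIN RESULTS

We first show that the choice of $\xi_0$ can imitate any feedback law for the sign of the force. A *rule* is an arbitrary map from triples $(\hat s,\hat u,\hat x)\in[0,\infty)\times\mathbb R^2$, called *readings*, to $\{-1,1\}$. In Lemmas 2 and 3 and their proofs, $C$ denotes constants that depend only on $r$.

**Lemma 2.** There are $\kappa=\kappa(r)$ and $M,\omega,\eta$ such that the following holds for all sufficiently small $\delta$, and then for all sufficiently small $\mu$. We have $\|\nabla^2\Psi_0-I_3\|\le\epsilon/2$ everywhere. Moreover, for every admissible $\Pi$ and every rule, there exist a solution of (4), (7), (9), a number $N\in\{1,2,\dots,\infty\}$, times $0=s_0<s_1<\cdots$ and readings $(\hat s_k,\hat u_k,\hat x_k)$ with these properties.

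(i) For $k<N$, we have $3\le s_{k+1}-s_k\le4$. On the *step* $[s_k,s_{k+1}]$, we have $\|(u_2,v_2)\|\le4\delta$, $|h|\le C$, and
$$|s-\hat s_k|\le C,\qquad|u_3-\hat u_k|\le C\sqrt\mu,\qquad|x_3-\hat x_k|\le\frac C{1+s}.\tag{11}$$

(ii) For $k<N$, the sign $c_k$ that the rule assigns to the $k$th reading satisfies
$$c_k\int_{s_k}^{s_{k+1}}h\,ds\ge1.\tag{12}$$

(iii) If $N<\infty$, then $A(s_N)<\beta$.

The proof is in the Appendix. We next choose a rule that fills the slow oscillator with energy during prescribed windows and brakes it between them. Let $\tau=\sqrt\mu\,t$ be the slow time.

**Lemma 3.** Let $\delta$ be sufficiently small. Let $T_0\ge8\pi/\gamma$ be an integer multiple of $\pi$, put $\tau_0=40rT_0/\beta$, and let $\mu$ be sufficiently small. Then, for every admissible $\Pi$ and every positive sequence $(\tau_n)_{n\ge1}$ with $\sum_{n\ge1}1/\tau_n\le1/\tau_0$, some solution of (4), (7), (9) satisfies
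$$\max_{\tau_n\le\tau\le\tau_n+T_0+\pi}e\ \ge\ (1-\epsilon)V(0)>0\qquad\text{for all }n\ge1.$$

*Proof:* In this proof, $o(1)$ refers to $\mu\to0$ with the other parameters fixed. It is uniform in time, in $\Pi$ and in the sequence.

*1) The rule.* Put $m=\tau x_3/r$ and $Q=m-iu_3$. Let $\hat\tau$ and $\hat Q$ be the values of $\tau=2\sqrt{a\mu s}$ and $Q$ computed from a reading. By (11), they are within $C\sqrt\mu$ of the true values throughout the step. Call the intervals $[\tau_n,\tau_n+T_0]$, $n\ge1$, *windows*. The rule has two modes.

- If $\hat\tau$ lies in a window and $|\hat Q|<1-2\beta$, *pump* by choosing $\operatorname{sgn}\cos\hat\tau$.
- Otherwise, *brake* by choosing $-\operatorname{sgn}\hat x$.

Take the solution given by Lemma 2. Until we have shown that $N=\infty$, all estimates concern $s\le s_N$.

We have $d\tau/ds=r\mu/\tau$ and $m\,d\tau=\mu x_3\,ds$. Hence (4) gives $Q(0)=0$ and
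$$\frac{dQ}{d\tau}=iQ+\gamma h-(r-1)\frac m\tau,\qquad\frac d{d\tau}\frac{|Q|^2}2\le\gamma hm.\tag{13}$$
It follows that
$$|Q|\le C\gamma\tau,\qquad|dQ/d\tau-iQ|\le C\gamma.\tag{14}$$

*2) Braking.* On a braking step, (11) and (12) give
$$\int_{s_k}^{s_{k+1}}hx_3\,ds\le-|\hat x_k|+\frac C{1+s_k}\le-\frac14\int_{s_k}^{s_{k+1}}|x_3|\,ds+\frac C{1+s_k}.$$
Consider an interval $[\tau_-,\tau_+]$ with $\tau_+\le2\tau_-+\tau_0$ on which all but at most $C$ steps brake. Multiply the last inequality by $\gamma\mu$, sum it, and use (13). This yields
$$\frac\gamma4\int_{\tau_-}^{\tau_+}|m|\,d\tau\le\frac{|Q(\tau_-)|^2-|Q(\tau_+)|^2}2+o(1).\tag{15}$$
Indeed, the exceptional and incomplete steps contribute at most $C\mu$. The remaining errors sum to at most $C\mu\log(8+\tau_0^2/\mu)$. By (11), the braking hypothesis holds whenever $(\tau_-,\tau_+)$ meets no window.

*3) The bound $|Q|<1-\beta$.* Suppose $|Q|$ first reaches $1-\beta$ at $\tau_*$. By (14), we have $\tau_*>\pi$, and $Q$ is within $C\gamma$ of $\exp(i(\tau-\tau_*))Q(\tau_*)$ on $[\tau_*-\pi,\tau_*]$. Thus every step meeting this interval brakes, and the integral of $|m|$ over it is at least $1$. Now (15) gives $|Q(\tau_*-\pi)|>|Q(\tau_*)|$, a contradiction.

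*4) The total loss.* Since $\|Jz\|\ge\|z^\perp\|$, (6) and (10) give
$$\|z^\perp\|\le\min\{3,\ 4a/s+\mu\mathcal M\|z^\perp\|\}.$$
For each $S$, the number $B=\sup_{s\le S}s^{3/4}\|z^\perp\|$ therefore satisfies $B\le4a+4\mu B$. Consequently,
$$\|z^\perp\|\le C(1+s)^{-3/4}.\tag{16}$$
By (5), we have $-V'\le\mu\|z\|^2$, so
$$V(0)-V\le C\mu+r\int\frac{m^2}\tau\,d\tau.$$

No window meets $(0,\tau_0)$. On that interval, (15) gives $\int|m|\,d\tau=o(1)$, and (14) gives $|m|/\tau\le C$. Its contribution is therefore $o(1)$.

Cut the remaining time at the points $2^j\tau_0$ for $j\ge0$, and at $\tau_n$ and $\tau_n+T_0$ for $n\ge1$. The reciprocals of the cut points sum to at most $4/\tau_0$. On every piece,
$$\int m^2\,d\tau\le\int|m|\,d\tau\le T_0.$$
For a piece inside a window, this follows from $|m|\le1$. For any other piece, it follows from (15). Hence
$$V(0)-V\le4rT_0/\tau_0+o(1)\le\beta/8.$$

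By (8), (16) and Lemma 2(i),
$$\big|2V-A^2-|Q|^2\big|\le C\delta^2+C\mu\le\beta/8.$$
In particular, $|2V(0)-1|\le\beta/8$. Combining these estimates gives
$$A^2\ge1-\beta/2-(1-\beta)^2>\beta>\beta^2.$$
Lemma 2(iii) now shows that $N=\infty$.

*5) The peaks.* Suppose $|Q|<1-3\beta$ throughout a window. Then all but at most $C$ of its steps pump. On each such step, $\cos\tau$ is within $C\sqrt\mu$ of $\cos\hat\tau$, and $d\tau/ds$ is constant up to a relative error $C\sqrt\mu$. So (12) gives
$$\int_{\tau_n}^{\tau_n+T_0}h\cos\tau\,d\tau\ge\frac14\int_{\tau_n}^{\tau_n+T_0}|\cos\tau|\,d\tau-o(1)=\frac{T_0}{2\pi}-o(1).$$
By (13), the real part of $\exp(-i\tau)Q$ increases across the window by at least
$$\frac{\gamma T_0}{2\pi}-\frac{rT_0}{\tau_0}-o(1)>2.$$
This contradicts $|Q|<1$.

Thus $|Q|\ge1-3\beta$ somewhere in each window. By (14), we have $|m|\ge1-4\beta$ at most $\pi$ later. At that time $2e\ge m^2$, and
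$$\frac e{V(0)}\ge\frac{(1-4\beta)^2}{1+\beta}\ge1-9\beta=1-\epsilon.\qquad\square$$

We can now state the lower bound.

**Theorem 1.** Let $r\ge2$ and $\epsilon\in(0,1)$. Take $X=\mathbb R^3$, $Y=\mathbb R^2$, $F(x)=\frac12\|x\|^2$ and $G(y)=\phi(y)=\frac12\|y\|^2$. There exist a rank-two matrix $H$, a number $T>0$ and a function $\psi\in C^\infty(\mathbb R^3)$ with the following properties. The function $\psi$ equals $\frac12\|x\|^2$ outside a compact set and satisfies $\|\nabla^2\psi-I_3\|\le\epsilon$ everywhere, so Assumption 1 holds. For every positive sequence with $t_{n+1}\ge t_n+1$, the following statements are equivalent.

(i) $\sum_n1/t_n<\infty$.

(ii) Some trajectory of (2) with $D_0>0$ satisfies
$$\max_{t_n\le t\le t_n+T}t^2\Gamma(t)\ge(1-\epsilon)r^2D_0\qquad\text{for all sufficiently large }n.\tag{17}$$

*Proof:* Take $\psi=\Psi_0^*$, $H=H_0/\mu$ and $T=T_0+\pi$. The properties of $\psi$ follow from (8) and Lemma 2 by inverting $\nabla\Psi_0$. The resulting function $L$ is that of (7) divided by $\mu$. By (4), this division replaces the time $t$ by $\tau=\sqrt\mu\,t$ and leaves $e$ and $V$ unchanged. If (i) holds, apply Lemma 3 to $\Pi_0$ and a tail of $(t_n)$. This proves (ii).

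Conversely, assume (ii). Here $V'=-(1-1/r)\|z\|^2$, so $\int_0^\infty t\|z\|^2dt<\infty$. The derivative of $tz$ with respect to $t$ is $z+r(\bar z-z)$, which is bounded. Hence there is $c>0$ such that, for large $n$, we have $t\|z\|\ge c$ on a subinterval of $[t_n,t_n+T+1]$ of length $c$. This subinterval contributes at least $c^3/(t_n+T+1)$ to the integral. Each time belongs to at most $T+2$ such subintervals, and (i) follows. $\square$

The peaks can be frequent enough to determine when the gap finally stays below a given tolerance.

**Corollary 1.** The instance of Theorem 1 has a trajectory with $D_0>0$ and
$$\liminf_{t\to\infty}\ t^2\sup_{\tilde t\ge t}\Gamma(\tilde t)\ge(1-\epsilon)r^2D_0.$$

*Proof:* Apply Theorem 1 to $t_n=n\log^2(n+2)$, and use $(t_n+T)/t_{n-1}\to1$. $\square$

**Remark 1.** By (10), the constructed trajectories are unchanged if $X$ and $Y$ are replaced by closed convex sets containing the balls of radius $3$ about the origin. Thus the lower bound also holds with compact constraints. The instance depends on $r$ and $\epsilon$, and the initial states are specially chosen. We make no claim about typical initial states.

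Finally, we determine which matrices allow this behavior.

**Theorem 2.** Let $r>2$ and $H\in\mathbb R^{p\times q}$.

(i) Under Assumption 1, every trajectory of (2) satisfies $\Gamma(t)=o(1/t^2)$ in each of these cases: (a) $H$ is square and invertible; (b) $\operatorname{rank}H\le1$; (c) $\psi$ and $\phi$ are quadratic.

(ii) Suppose $H$ satisfies neither (a) nor (b), and let $\epsilon\in(0,1)$. Then there are strongly convex quadratics $F,G$, generating functions satisfying Assumption 1, and an initial state such that
$$\limsup_{t\to\infty}t^2\Gamma(t)\ge(1-\epsilon)r^2D_0>0.$$

*Proof:* The method is invariant under invertible linear changes of $x$ and of $y$, applied also to the costs and generating functions. It is also invariant under exchanging the players, which replaces $H$ by $-H^{\rm T}$.

For (ii), we may therefore assume $2\le\operatorname{rank}H<p$. Matrices of equal size and rank are equivalent, so we may further assume that $H$ is block diagonal with the matrix of Theorem 1 as its first block. Use the data of Theorem 1 on that block. On any remaining coordinates, use half the squared norm as both cost and generating function, and start at zero. This proves (ii).

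For (i), constants may depend on the instance and the trajectory, and $o(1)$ refers to $s\to\infty$. Since $a>1$, Lemma 1 shows that $w$ and $z$ are bounded, that $V$ decreases to a limit $V_\infty$, and that
$$\int_0^\infty\big(\langle f,z\rangle+R(z)+\|f\|^2\big)ds<\infty,\qquad\|f\|\le\frac C{\sqrt s},\qquad\|f'\|\le\frac Cs\ \text{ a.e.}\tag{18}$$
Also $z\to0$, because $R(z)\to0$ and $R$ is strictly convex.

For each fixed $S$, the Cauchy–Schwarz inequality gives
$$\mathcal M\|f\|\le\mathcal O(s^{-a})+Cs^{-1/2}\|f\|_{L^2(S,\infty)}.$$
Hence (6) implies $\|z^\perp\|=o(s^{-1/2})$. In case (a), we have $z=z^\perp$ and $R(z)\le C\|z\|^2$, which proves the claim.

In the other cases, fix $c\in\ker J$ and $\nu\in(0,1]$. By (4),
$$\langle w^\parallel-c,z\rangle'=-\langle f,z\rangle+\langle f,z^\perp\rangle+\frac as\langle w^\parallel-c,\bar z-z\rangle.$$
Integrate this identity, using (18), $z\to0$ and $\langle f,z^\perp\rangle=o(1/s)$. Since $e/s=R(z)/a$ is integrable, we obtain
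$$\lim_{S\to\infty}\int_S^{(1+\nu)S}\big(\langle w^\parallel-c,\bar z\rangle+e\big)\frac{ds}s=0.\tag{19}$$
Suppose that, for some $\alpha>0$, we have $e(S)\ge4\alpha$ along a sequence $S\to\infty$. Then $V_\infty\ge4\alpha$. We contradict (19) in each case.

If $H=0$, take $c=0$. By convexity, the bracket in (19) is at least $\Pi(w)+e=V\ge4\alpha$.

In case (c), a linear change of variables gives $\Pi(w)=\frac12\|w\|^2$. Put $I=\frac12\|w^\perp\|^2$, and let $J^+$ be the pseudoinverse of $J$, which is skew-symmetric. Then $w^\perp=-J^+(w'+f)$, and
$$I'=-\langle w^\perp,f\rangle=\langle J^+w,f\rangle'-\langle J^+w,f'\rangle.$$
By (18), $I$ varies by at most $C\nu+o(1)$ on $[S,(1+\nu)S]$. With $c=0$, the bracket in (19) is therefore at least $V-I\ge4\alpha-C\nu-o(1)$. This is a contradiction for small $\nu$.

The case $\operatorname{rank}H=1$ is treated in the Appendix. $\square$

**Remark 2.** For fixed $r>2$ and $H$, take the supremum of $\limsup_{t\to\infty}t^2\Gamma(t)/(r^2D_0)$ over all data satisfying Assumption 1 and all initial states with $D_0>0$. By (3) and Theorem 2, it equals $0$ if $H$ is invertible or has rank at most one, and it equals $1$ otherwise. In particular, five is the smallest number of variables for which the rate $o(1/t^2)$ can fail in this class.

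## V. APPLICATIONS

This section carries the lower bound to two settings considered in [1].

### A. The Entropy on Simplices

On a probability simplex, the negative entropy $\sum_jx_j\log x_j$ has the softmax map as the gradient of its conjugate. Its Bregman divergence is the Kullback–Leibler divergence.

**Corollary 2.** Let $r\ge2$ and $\epsilon\in(0,1)$. There exist $T>0$ and a problem (1) on two simplices, with convex quadratic costs and a saddle point with positive entries, such that the following holds when both generating functions are the negative entropy. For every positive sequence with $\sum_n1/t_n<\infty$, some trajectory of (2) with $0<D_0<\infty$ satisfies (17).

*Proof:* We first approximate $\Pi_0$ by log-sum-exp functions. With $\psi_0=\Psi_0^*$, consider
$$u\mapsto\frac1\lambda\log\int_{\mathbb R^3}\exp\big(\lambda\langle x,u\rangle-\lambda\psi_0(x)\big)\,dx.$$
Its gradient is the mean of the probability density proportional to the integrand, and its Hessian is $\lambda$ times the covariance.

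Substitute $x=\nabla\Psi_0(u)+\tilde x/\sqrt\lambda$. The density of $\tilde x$ is proportional to $\exp(-\lambda D_{\psi_0}(x,\nabla\Psi_0(u)))$, which is at most $\exp(-\|\tilde x\|^2/4)$. As $\lambda\to\infty$, this density tends to the centered Gaussian with covariance $\nabla^2\Psi_0(u)$. By dominated convergence, the gradient and Hessian tend to those of $\Psi_0$, uniformly for $\|u\|\le3$.

Fix a large $\lambda$, and replace the integral by a sufficiently accurate finite Riemann sum. Normalize its weights, and translate its nodes to have weighted mean zero. These last two operations subtract an affine function with small slope. We obtain
$$\Psi(u)=\frac1\lambda\log\sum_j\mathsf x_j^\star\exp\big(\lambda(B_1^{\rm T}u)_j\big),\qquad B_1\mathsf x^\star=0,$$
where $\mathsf x^\star$ is a positive probability vector and the columns of $B_1$ are the nodes. Approximate $\frac12\|v\|^2$ in the same way, with the same $\lambda$, to obtain $\Phi$, $B_2$ and $\mathsf y^\star$. Then $\Pi(w)=\Psi(u)+\Phi(v)$ is admissible.

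Let $L_0$ be the function defined by (7), and consider $\lambda L_0(B_1\mathsf x,B_2\mathsf y)$ on the two simplices. It has the saddle point $(\mathsf x^\star,\mathsf y^\star)$. For the entropy, the terms $\nabla\psi(\bar x)-u$ and $\nabla\phi(\bar y)-v$ in (2) are multiples of $\mathbf 1$, and adding such multiples does not change the softmax. Moreover,
$$B_1\operatorname{softmax}(\log\mathsf x^\star+\lambda B_1^{\rm T}u)=\nabla\Psi(u),$$
and likewise for $\Phi$.

Thus every solution of (4), (7) lifts to an entropic trajectory of (2). Its dual variables are $\log\mathsf x^\star+\lambda B_1^{\rm T}u$ and $\log\mathsf y^\star+\lambda B_2^{\rm T}v$, up to multiples of $\mathbf 1$, and its primal variables satisfy $(B_1\mathsf x,B_2\mathsf y)=z$. Its gap is $\lambda R(z)$. Since $B_1\mathsf x^\star=0$ and $B_2\mathsf y^\star=0$, its initial divergence is $D_0=\lambda\Pi(w(0))$. Now apply Lemma 3 to a tail of $(\sqrt\mu\,t_n)$, and take $T=(T_0+\pi)/\sqrt\mu$. $\square$

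**Remark 3.** The costs in Corollary 2 are not strictly convex. We do not know whether the corollary holds with strictly convex costs.

### B. Two-Network Bilinear Zero-Sum Games

Consider the distributed algorithm of [1, Sec. V-B] on any two connected graphs with $n$ agents each, with coupling matrix $I_n\otimes H$. Give every pair of opposing agents the costs, generating functions and initial state of Corollary 1, and start the multipliers at zero.

The agents of each network remain in consensus, so all Laplacian terms vanish. Each pair follows (2), and the duality gap of the network is $n\Gamma(t)$. Hence, for every $r\ge2$, the rate in [1, Cor. 2(i)] cannot be replaced by $o(1/t^2)$.

## VI. CONCLUSION

For every $r\ge2$, the bound $r^2D_0/t^2$ for the continuous-time method of [1] is asymptotically sharp, including its constant. This is already so for strongly convex quadratic costs and nearly Euclidean generating functions. Under Assumption 1 and for $r>2$, the rate $o(1/t^2)$ is guaranteed exactly for couplings that are invertible or have rank at most one. Whether almost every initial state enjoys the faster rate for the other couplings is left open.

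## APPENDIX

*Proof of Lemma 2:*

*1) Convexity.* The $(2,2)$ entry of $\nabla^2\Psi_0-I_3$ is
$$(\chi U)_{\xi\xi}=\mathcal O(1/M+\kappa M^2/\omega+\delta M).$$
For fixed $\kappa,M,\omega,\eta$, the other entries are $\mathcal O(\delta)$. The Hessian bound therefore holds if $M$ is large, then $\omega$ is large, and finally $\delta$ is small. Since $U$ and $\nabla U$ vanish at $0$, the function $\Pi_0$ is admissible.

*2) One step.* Write $u_1=A\sin\theta$ and $v_1=-A\cos\theta$, with $\theta(0)=0$. Let $s_k$ be the time at which $\theta=k\pi$. During step $k$, use the variables
$$\zeta=(u_2+iv_2)/\delta,\qquad b=(-1)^k\zeta-1,\qquad\Xi=(A,\ u_3/\sqrt\mu,\ s,\ sz).$$
Let $b_k$ and $\Xi_k$ be their values at the start of step $k$, and put $\rho_k=|b_k|^2$. The symbol $\partial$ without a subscript denotes the derivative with respect to $\xi_0$.

We claim that there is $C_1=C_1(r)$ such that, for any $\kappa$, the later parameters can be chosen to ensure the following. If $\rho_k\in[2,6]$ and $A(s_k)\ge\beta$, then step $k$ has length in $[3,4]$. Throughout it, $|\zeta|\le4$ and $|h|\le26$. Moreover,
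$$\Big|\int_{s_k}^{s_{k+1}}h\,ds-\pi\Big(\frac{\rho_k}2-2\Big)\Big|\le\frac12,\tag{20}$$
$$b_{k+1}=-2-\exp(i\pi\kappa\rho_k)\,b_k+\Delta_k,\tag{21}$$
where $|\Delta_k|\le10^{-3}$ and $|\partial\Delta_k|\le10^{-3}(|\partial b_k|+\|\partial\Xi_k\|)$, and
$$\|\partial\Xi_{k+1}\|\le C_1(|\partial b_k|+\|\partial\Xi_k\|).\tag{22}$$

We prove the claim by four successive approximations, with $\theta$ as the time variable. In each one, Gronwall's inequality is applied to the equations and to their variational equations over an interval of length $\pi$. The parameters are then fixed in the reverse order.

*The limit $\mu\to0$.* Let $k\ge1$, so that $s\ge1$. By (10), $u_3$ and $z$ are functions of $\Xi$ whose derivatives are bounded uniformly in $k$ and $\mu$. We also have
$$(sz)'=a\bar z+(1-a)z,\qquad(u_3/\sqrt\mu)'=-\sqrt\mu\,x_3.$$
Hence, in the equations for $(b,\Xi)$, the terms due to $\mu z$ and to $\Pi-\Pi_0$ tend to zero together with their first derivatives, uniformly in $k$.

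For $k=0$, use instead the equation $w'=-\mu\mathcal M\nabla\Pi(w)-J\nabla\Pi(w)$ on $[0,4]$. As $\mathcal M$ does not increase the supremum norm, $w$ and $\partial w$ converge uniformly to their counterparts for $w'=-J\nabla\Pi_0(w)$.

The cutoff $\chi$ equals $1$ while $|\zeta|\le4$. In both cases, we are left with $u_3'=0$, $h=g$ and
$$A'=-\delta^2U_{u_1}\cos\theta,\qquad\theta'=1+\delta^2A^{-1}U_{u_1}\sin\theta,\qquad\zeta'=i\omega(\zeta+U_\xi).$$

*The limit $\delta\to0$.* On the region $\beta/2\le A\le2$, $|u_3|\le2$, $|\zeta|\le4$, we obtain, with convergence of first derivatives,
$$A'=0,\qquad\theta'=1,\qquad\bar z=(A\sin\theta,\,0,\,u_3,\,-A\cos\theta,\,0),$$
$$\zeta'=i\omega(\zeta-\sigma)+\tfrac{8i\kappa}3(\operatorname{Re}\zeta-\sigma)^3.$$
For $k\ge1$, the limiting equation for $\Xi$ does not involve $b$, and its Jacobian is bounded in terms of $r$ alone. This proves (22) for $k\ge1$.

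For $k=0$, both $\partial w$ and $\partial s_1$ tend to zero, whereas $|\partial b_0|=1$. Since $sz=s\mathcal M\bar z$ and $u_3/\sqrt\mu=-\sqrt\mu\int x_3\,ds$, we get $\partial\Xi_1\to0$. Thus (22) holds for $k=0$ too.

*The limit $\eta\to0$.* The function $\sigma=\tanh(A\sin\theta/\eta)$ and its derivative in $A$ are uniformly bounded. They converge in $L^1(k\pi,(k+1)\pi)$ to $(-1)^k$ and $0$, uniformly for $A\in[\beta/2,2]$. The solution and its derivatives with respect to $(b_k,A)$ therefore converge to those of
$$b'=i\omega b+\tfrac{8i\kappa}3(\operatorname{Re}b)^3.$$
The function $g$ converges in $L^1$ to $(\operatorname{Re}b)^2-2$.

*The limit $\omega\to\infty$.* Write $b=\exp(i\omega\theta)\tilde b$. Expanding $(\operatorname{Re}b)^3$ gives $\tilde b'=i\kappa|\tilde b|^2\tilde b$ plus cubic terms multiplied by $\exp(\pm2i\omega\theta)$ or $\exp(-4i\omega\theta)$. One integration by parts shows that these terms change the solution and its first derivatives by $\mathcal O(1/\omega)$.

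Since $\omega$ is even, the final value of $b$ tends to $\exp(i\pi\kappa\rho_k)b_k$. The change of sign in the definition of $b$ at the next step gives (21). The mean of $(\operatorname{Re}b)^2$ tends to $\rho_k/2$, which gives (20). In the limit, $A$ is constant and $|\zeta|\le1+\sqrt6<4$, so the solutions stay in the region used above. There $|g|\le25$. This proves the claim.

*3) Choice of the initial state.* Fix $\kappa=\max\{3,2C_1\}$, and put $K_{-1}=[2,3]$ and $K_1=[5,6]$. We construct nested compact intervals $\mathcal I_k$ of values of $\xi_0$. On $\mathcal I_k$, we require that $A(s_k)\ge\beta$, that $\rho_k$ map onto $K_{c_k}$, and that
$$\partial\rho_k\ne0,\qquad\max\{|\partial b_k|,\|\partial\Xi_k\|\}\le|\partial\rho_k|.\tag{23}$$
The first reading is $(0,0,0)$, and it determines $c_0$. Take $\mathcal I_0=\{1+\sqrt\rho:\rho\in K_{c_0}\}$. Then (23) holds, because $b_0=\xi_0-1$ and $\Xi_0$ is constant.

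Suppose $\mathcal I_k$ has been constructed. If $A(s_{k+1})<\beta$ at one of its points, select that point, set $N=k+1$ and stop. Otherwise, let the next reading be the value of $(s,u_3,x_3)$ at $s_{k+1}$ for the left endpoint of $\mathcal I_k$. The rule then determines $c_{k+1}$.

The function $\rho_k$ is monotone on $\mathcal I_k$, and its range has length one. By (22) and (23), $\Xi_{k+1}$ varies by at most $2C_1\le\kappa$ on $\mathcal I_k$. Together with (10), this gives (11) at time $s_{k+1}$ for every point of $\mathcal I_k$. The bounds $|u_3'|\le3\mu$, $|x_3'|\le6a/s$ and $|x_3|\le3$ extend (11) from the start of any step to the whole step.

Put $\varpi=\exp(i\pi\kappa\rho_k)b_k$. By (23), its argument changes by at least $\pi\kappa-1>2\pi$ across $\mathcal I_k$. So $\varpi$ takes both negative and positive real values. By (21), $\rho_{k+1}<2$ at the former and $\rho_{k+1}>6$ at the latter. We can therefore choose a compact subinterval $\mathcal I_{k+1}$ that $\rho_{k+1}$ maps onto $K_{c_{k+1}}$.

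It remains to verify (23) on $\mathcal I_{k+1}$. There, (21) gives
$$|2+\varpi|^2=4+\rho_k+4\operatorname{Re}\varpi\in[1.99,\,6.01].$$
Since $\rho_k\in[2,6]$, it follows that
$$(\operatorname{Im}\varpi)^2\ge\rho_k-(\rho_k+2.01)^2/16\ge0.99.$$
Differentiating (21), we get
$$|\partial b_{k+1}+i\pi\kappa\varpi\,\partial\rho_k|\le1.002\,|\partial\rho_k|.$$
In $\partial\rho_{k+1}=2\operatorname{Re}(\overline{b_{k+1}}\,\partial b_{k+1})$, the main term is $-4\pi\kappa(\operatorname{Im}\varpi)\,\partial\rho_k$. The other terms total at most $(0.02\kappa+5)|\partial\rho_k|$. Therefore
$$|\partial\rho_{k+1}|\ge(12\kappa-5)|\partial\rho_k|,\qquad|\partial b_{k+1}|\le(8\kappa+2)|\partial\rho_k|,\qquad\|\partial\Xi_{k+1}\|\le\kappa|\partial\rho_k|.$$
As $\kappa\ge3$, this proves (23) for $k+1$.

If the construction never stops, select $\xi_0\in\bigcap_k\mathcal I_k$ and set $N=\infty$. In either case, $\rho_k\in K_{c_k}$ for all $k<N$. Then (20) gives $c_k\int h\,ds\ge(\pi-1)/2>1$ on each of these steps, which is (12). $\square$

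*Remaining Proof for Theorem 2:*

Let $\operatorname{rank}H=1$, and suppose again that $e(S)\ge4\alpha$ along a sequence $S\to\infty$. After multiplying $L$ by a constant, $J$ acts on the plane $\operatorname{ran}J$ as a rotation by a right angle. We replace $\frac12\|w^\perp\|^2$ by the area enclosed by the fast orbit, which is the classical adiabatic invariant [19].

*1) The area.* For $k\in\ker J$ and $E\in\mathbb R$, let $\mathcal A(k,E)$ be the area of $\{\xi\in\operatorname{ran}J:\Pi(k+\xi)\le E\}$. Put $I(w)=\mathcal A(w^\parallel,\Pi(w))$. Both functions are continuous, and $I(w)=0$ exactly when $\nabla\Pi(w)^\perp=0$.

Where $\mathcal A>0$, describe the boundary of the section in polar coordinates about a fixed interior point. The implicit function theorem then shows that $\mathcal A$ has a locally Lipschitz gradient. The same holds for $I$ on $\{I>0\}$. By Brunn's theorem, applied to the epigraph of $\Pi$, the function $\sqrt{\mathcal A}$ is concave on $\{\mathcal A>0\}$.

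The *frozen flow* $w'=-J\nabla\Pi(w)$ preserves $k=w^\parallel$ and $E=\Pi(w)$. If $I>0$, its orbit is a closed convex curve, with some period $P$. By strong convexity and smoothness, both the length of the curve and the speed are comparable to $(E-\min_\xi\Pi(k+\xi))^{1/2}$. Hence $1/C\le P\le C$.

Periodicity gives $\int_0^P\nabla\Pi^\perp\,ds=0$ along this orbit. Differentiating the area, and using that the speed is $\|\nabla\Pi^\perp\|$, we obtain
$$\partial_E\mathcal A=P,\qquad\nabla_k\mathcal A=-\int_0^P\nabla\Pi\,ds.\tag{24}$$
Consequently, $\nabla I=\nabla_k\mathcal A+P\nabla\Pi$ has mean zero on each frozen orbit. Along (4), we have $I'=-\langle\nabla I,f\rangle$.

*2) The area changes slowly.* Put $E_1=V_\infty-3\alpha>0$ and $E_2=V_\infty-2\alpha$. Let $c$ maximize $\mathcal A(\cdot,E_1)$, and set $I_j=\mathcal A(c,E_j)$ for $j=1,2$. Then $0<I_1<I_2$. For large $S$ in our sequence, $\Pi(w(S))\le E_1$, and hence $I(w(S))\le I_1$.

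Starting from $S$, cover $[S,(1+\nu)S]$ by consecutive blocks. The length of each block is the frozen period at its initial state, or $1$ if $I=0$ there. Consider a block starting at $s_*$. By (18) and Gronwall's inequality, $f$ stays within $C/s_*$ of $f(s_*)$, and $w$ stays within $C(\|f(s_*)\|+1/s_*)$ of the frozen solution. Thus $I$ varies by $o(1)$ on every block.

If $I(w(s_*))\ge I_1/2$, then $\nabla I$ is Lipschitz near the frozen orbit, with a uniform constant. Since its mean on that orbit is zero, the net change of $I$ across the block is at most
$$C\big(\|f(s_*)\|^2+1/s_*\big)\le C\int_{\rm block}\big(\|f\|^2+1/s\big)\,ds.$$
Sum these bounds from $S$, or from the end of the last block that started below $I_1/2$. By (18), we get $I\le I_1+C\nu+o(1)$ on $[S,(1+\nu)S]$. Fix $\nu$ so small that $I\le I_2$ there for large $S$.

*3) The contradiction.* Let $(k,E)$ be the initial values of $(w^\parallel,\Pi(w))$ in a block. If $I>0$ there, then $\mathcal A(c,E_2)\ge\mathcal A(k,E)>0$. Concavity of $\sqrt{\mathcal A}$ gives
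$$\langle\nabla_k\mathcal A,c-k\rangle+(E_2-E)\,\partial_E\mathcal A\ge0.$$
By (24), the mean of $\langle k-c,\nabla\Pi\rangle$ on the frozen orbit is at least $E-E_2$.

If $I=0$, the frozen solution is constant and $\nabla\Pi\in\ker J$. The same bound then follows from the convexity of $\Pi$, by comparison with any point $w_\circ$ satisfying $w_\circ^\parallel=c$ and $\Pi(w_\circ)\le E_2$.

On the block, we also have $e=V-\Pi(w)=V_\infty-E+o(1)$. The mean of the bracket in (19) over each block is therefore at least $V_\infty-E_2-o(1)=2\alpha-o(1)$. The blocks have bounded length and the bracket is bounded, so the integral in (19) is at least $2\alpha\log(1+\nu)-o(1)$. This contradicts (19). $\square$
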